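\documentclass{amsart}

\usepackage{amssymb}
\usepackage{enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Hypoelliptic Diffusion Maps: A Proof by Parity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Gao's asymptotic expansion for the operators
underlying \emph{Hypoelliptic Diffusion Maps} (HDM) on tangent and unit tangent
bundles. After one change of variables, the fully normalized operator is a
smooth even function of the square roots of its two bandwidths. It is therefore
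enough to compute it up to a cubic error, and at that precision neither the
curvature nor the bias of the density estimate is visible. The argument treats
both bundles at once. It needs no smoothness of the kernel and no relation
between the bandwidths, and it also gives an expansion to all orders.
\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}
\label{sec:intro}

Many methods for analyzing high-dimensional data rest on the fact that a random
walk between nearby samples of a manifold resembles a diffusion on it.
Laplacian Eigenmaps~\cite{BN} and Diffusion Maps~\cite{CL} use this to reach
the Laplace--Beltrami operator, and Vector Diffusion Maps~\cite{SW} to reach
the connection Laplacian. In each case the differential operator is identified
by expanding a normalized kernel average as the bandwidth shrinks.

In \emph{Hypoelliptic Diffusion Maps} (HDM), introduced by Gao~\cite{Gao15},
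the walk takes place on the tangent or unit tangent bundle of a closed
Riemannian manifold. One bandwidth $\epsilon$ limits the step on the base, and
a second bandwidth $\delta$ limits the deviation from parallel transport. The
main theorem of that paper, stated once for each
bundle~\cite[Theorems 4.1 and 4.5]{Gao15}, expands the density-normalized
transition operator in terms of the horizontal and vertical Laplacians, with
remainder $O(\epsilon^2+\delta^2)$.

The original proof starts from curvature expansions of the volume element and
of parallel transport, and reaches the unnormalized kernel integral after five
lemmas. It then expands the density estimate, its power, the numerator, the
denominator and their quotient, at which point all curvature terms cancel.
Gao's later treatment of general fibre bundles~\cite[Appendix C]{Gao21} is the
simplest proof known to us. It replaces the expansion of parallel transport by
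Taylor's formula along horizontal curves, but it still computes curvature
corrections and carries the expanded density estimate through the
normalization. For a related two-bandwidth kernel on principal bundles,
Junn\'e, Redig and Versendaal~\cite[Lemmas A.4--A.6]{JRV24} likewise expand
first in the fibre and then on the base.

In this paper we prove the theorem without computing any of these corrections.
We first show that the \emph{normalized} operator is smooth and even in
$\sqrt\epsilon$ and $\sqrt\delta$, which fixes the form of its expansion and
the size of the remainder. A single second-order Taylor expansion then gives
the coefficients. From Riemannian geometry we use only the smooth dependence of
geodesics and parallel transport on initial data, and the basic properties of
normal coordinates.

The ingredients have precedents. Singer~\cite[\S 2]{Singer} used the symmetry
of the kernel to remove half-integer powers of the bandwidth, as
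does~\cite{Gao15}, and smoothness and parity in the square root of time are
familiar from Melrose's heat calculus~\cite[Chapter 7]{Melrose}. Ting, Huang
and Jordan~\cite{THJ} identify limiting generators, also for non-smooth
kernels, from weights known only up to a quadratic error; our computation of
the coefficients is of this kind. Banisch and Koltai~\cite[Lemma 7]{BK} note
that in Diffusion Maps the density estimate may be replaced by the true
density, although they deduce this from the expansion of~\cite{CL}. Computing
the horizontal Laplacian along lifted geodesics is classical, see
e.g.~\cite{Gao21,JRV23}. Our contribution is to apply parity after all the
normalizations, so that the rough computation already yields the sharp theorem.

Section~\ref{sec:motivation} explains the idea, Section~\ref{sec:setting}
defines the operators, Section~\ref{sec:results} states the results, and
Section~\ref{sec:discussion} discusses their scope. The complete proof consists
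of one lemma on coordinates, in Appendix~\ref{app:geometry}, and three short
steps, in Appendix~\ref{app:proof}.

\section{Motivating the Parity Argument}
\label{sec:motivation}

Consider a weighted average of a smooth function $f$ over a set of diameter
$r$. Since $f$ varies by $O(r)$ on this set, multiplying the weights by
$1+O(r^2)$ changes the average by only $O(r^3)$. In a diffusion map, both the
curvature of the volume element and the bias of the density estimate are
perturbations of this type. If an error $O(r^3)$ were acceptable, both could be
ignored.

The theorem asks for $O(r^4)$, and the missing order comes from symmetry. On
the real line, with a compactly supported kernel $K$ and $s=\sqrt\epsilon$,
\[
  \frac1s\int K\Big(\frac{(y-x)^2}{s^2}\Big)f(y)\,dy=\int K(a^2)f(x+sa)\,da .
\]
The right-hand side is a smooth even function of $s\in\mathbb R$. This property
survives products, powers of positive functions, and further averaging, which
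are the only operations used in the normalization. An even function has no
cubic Taylor term, so the error $O(r^3)$ is automatically $O(r^4)$.

\section{Hypoelliptic Diffusion Operators: The Setting}
\label{sec:setting}

\subsection{Bundles and Laplacians}

Let $(M,g)$ be a closed Riemannian manifold of dimension $d$. Throughout, $E$
is either the tangent bundle $TM$, with fibres $F_x=T_xM$ of dimension $n=d$,
or the unit tangent bundle $UTM$, whose fibres $F_x$ are unit spheres of
dimension $n=d-1$. We assume $n\ge1$.\footnote{For $UTM$ with $d=1$ the fibres
are discrete and there is no vertical term. Provided $\int K(a^2,0)\,da>0$, the
proof applies with the variable $b$ omitted.} Each fibre carries the Riemannian
metric induced by $g_x$, with distance $d_{F_x}$. We write points of $E$ as
$\xi=(x,v)$ and $\eta=(y,w)$, and integrate against
\[
  d\mu(y,w)=d\mathrm{vol}_{F_y}(w)\,d\mathrm{vol}_M(y).
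\]
This is the standard volume on $TM$ and the Liouville measure on $UTM$. When
$d_M(x,y)$ is less than the injectivity radius $\mathrm{Inj}(M)$, let
$P_{y,x}:F_x\to F_y$ be Levi-Civita parallel transport along the minimizing
geodesic.

The \emph{vertical Laplacian} $\Delta^V$ is the Laplace--Beltrami operator of
each fibre. Given a chart on $M$, let
$L_i=\partial_{x^i}-\sum_{k,l}\Gamma^l_{ik}v^k\partial_{v^l}$ be the horizontal
lift of $\partial_{x^i}$. Its integral curves are the parallel vector fields
along the $i$-th coordinate lines, so $L_i$ is also tangent to $UTM$. The
\emph{horizontal Laplacian} on $E$ is
\begin{equation}
\label{eq:horizontal}
  \Delta^Hu=|g|^{-1/2}\sum_{i,j}L_i\big(|g|^{1/2}g^{ij}L_ju\big),
  \qquad |g|=\det(g_{ij}).
\end{equation}
It does not depend on the chart, being the $g$-trace of the
$C^\infty(M)$-bilinear expression $(X,Y)\mapsto X^HY^Hu-(\nabla_XY)^Hu$, where
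$X^H$ is the horizontal lift of $X$. These are the operators
of~\cite[Appendix A]{Gao15}, where on $UTM$ they are written $\Delta^V_S$ and
$\Delta^H_S$.

\subsection{Kernels and Normalization}

\begin{assumption}
\label{assum}
The kernel $K:\mathbb R^2\to[0,\infty)$ is bounded and Borel, vanishes outside
$[0,1]^2$, and is not almost everywhere zero. The density $p\in C^\infty(E)$ is
positive, and $\alpha$ is a real number.
\end{assumption}

For small $\epsilon,\delta>0$ put
\begin{align*}
  K_{\epsilon,\delta}(\xi,\eta)
   &=K\bigg(\frac{d_M^2(x,y)}{\epsilon},
            \frac{d_{F_y}^2(P_{y,x}v,w)}{\delta}\bigg),\\
  p_{\epsilon,\delta}(\xi)
   &=\int_EK_{\epsilon,\delta}(\xi,\eta)\,p(\eta)\,d\mu(\eta),
  \qquad
  K^\alpha_{\epsilon,\delta}(\xi,\eta)
   =\frac{K_{\epsilon,\delta}(\xi,\eta)}
         {p_{\epsilon,\delta}(\xi)^\alpha\,p_{\epsilon,\delta}(\eta)^\alpha},
\end{align*}
where $K_{\epsilon,\delta}(\xi,\eta)=0$ if $d^2_M(x,y)>\epsilon$. The
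\emph{hypoelliptic diffusion operator} is
\begin{equation}
\label{eq:H}
  H^\alpha_{\epsilon,\delta}f(\xi)
  =\frac{\int_EK^\alpha_{\epsilon,\delta}(\xi,\eta)f(\eta)p(\eta)\,d\mu(\eta)}
        {\int_EK^\alpha_{\epsilon,\delta}(\xi,\eta)p(\eta)\,d\mu(\eta)} .
\end{equation}
Its expansion involves three positive moments of the kernel, with integrals
taken over $(a,b)\in\mathbb R^d\times\mathbb R^n$:
\begin{gather*}
  m_0=\int K(|a|^2,|b|^2)\,da\,db,\\
  m_{21}=\int a_1^2\,K(|a|^2,|b|^2)\,da\,db,\qquad
  m_{22}=\int b_1^2\,K(|a|^2,|b|^2)\,da\,db .
\end{gather*}

\section{The Expansion on Tangent and Unit Tangent Bundles}
\label{sec:results}

\begin{theorem}[Gao's Expansion]
\label{thm:main}
Let $E=TM$ or $E=UTM$, let Assumption~{\rm\ref{assum}} hold, and put
$q=p^{1-\alpha}$. For every $f\in C^\infty(E)$, as
$(\epsilon,\delta)\to(0,0)$,
\begin{equation}
\label{eq:main}
\begin{aligned}
  H^\alpha_{\epsilon,\delta}f=f
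  &+\epsilon\,\frac{m_{21}}{2m_0}\,\frac{\Delta^H(fq)-f\Delta^Hq}{q}\\
  &+\delta\,\frac{m_{22}}{2m_0}\,\frac{\Delta^V(fq)-f\Delta^Vq}{q}
   +O(\epsilon^2+\delta^2),
\end{aligned}
\end{equation}
uniformly on compact subsets of $E$, and in particular uniformly on $UTM$.
\end{theorem}

The proof is in Appendix~\ref{app:proof}. Taking $\alpha=1$ makes $q=1$ and
removes the density.

\begin{corollary}
In the setting of Theorem~{\rm\ref{thm:main}},
\[
  H^1_{\epsilon,\delta}f=f+\epsilon\,\frac{m_{21}}{2m_0}\Delta^Hf
  +\delta\,\frac{m_{22}}{2m_0}\Delta^Vf+O(\epsilon^2+\delta^2).
\]
\end{corollary}

\begin{remark}
Theorem~\ref{thm:main} contains~\cite[Theorems 4.1 and 4.5]{Gao15}, with the
same constants. Those statements assume in addition that $K$ is smooth, that
$0\le\alpha\le1$, and that $\delta=O(\epsilon)$. They also take $p$ to be a
probability density lying between two positive constants. On $TM$, which has
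infinite volume, either the lower bound or the normalization must be given up;
Assumption~\ref{assum} covers both choices.
\end{remark}

The same proof gives two further statements.

\begin{proposition}
\label{prop:more}
Let Assumption~{\rm\ref{assum}} hold and let $f\in C^\infty(E)$.
\begin{enumerate}[(i)]
\item There are $c_{jk}\in C^\infty(E)$ such that, for every $N\geq 1$,
\[
  H^\alpha_{\epsilon,\delta}f
  =\sum_{j+k<N}\epsilon^j\delta^kc_{jk}+O\big((\epsilon+\delta)^N\big)
\]
in every $C^\ell$ norm on compact subsets of $E$.
\item Theorem~{\rm\ref{thm:main}} and part {\rm(i)} remain true for any smooth
fibre bundle $E\to M$ with closed fibres of dimension $n\ge1$, a smooth family
of fibre metrics, and an Ehresmann connection defining $P_{y,x}$ and the lifts
$L_i$ in~\eqref{eq:horizontal}.
\end{enumerate}
\end{proposition}

The extension of~\eqref{eq:main} to general fibre bundles is due to
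Gao~\cite{Gao21}.

\section{Discussion and Further Directions}
\label{sec:discussion}

We have derived the HDM expansion from the regularity of the normalized
operator in the square roots of its bandwidths. Three comments on its scope
follow.

\begin{enumerate}[1)]
\item \emph{Sharpness of the Remainder.} Take
$M=\mathbb R^d/2\pi\mathbb Z^d$, $E=TM$, $p=1$ and $f=\cos x^1+\cos v^1$. Then
\[
  H^\alpha_{\epsilon,\delta}f(0,0)=\frac1{m_0}\int
  \big(\cos(\sqrt\epsilon\,a_1)+\cos(\sqrt\delta\,b_1)\big)
  K(|a|^2,|b|^2)\,da\,db .
\]
The coefficients of $\epsilon^2$ and $\delta^2$ are positive, so the remainder
in~\eqref{eq:main} cannot be improved in general.

\item \emph{The Ratio of the Bandwidths.} The expansion holds even if
$\delta/\epsilon\to\infty$, as long as $\delta\to0$. The non-commuting limits
in~\cite[Corollaries 4.3 and 4.7]{Gao15} do not obstruct this, since one of
them sends $\delta$ to infinity with $\epsilon$ fixed.

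\item \emph{Finite Samples and Spectra.} The sampling estimates
of~\cite[\S4.3]{Gao15} are separate results and are not reproved here. The
$C^\ell$ control in Proposition~\ref{prop:more} may be useful for studying the
spectral convergence of HDM.
\end{enumerate}

\appendix

\section{The Geometry of Adapted Coordinates}
\label{app:geometry}

We use the following standard facts~\cite[Chapters 4--6]{Lee}. Geodesics and
parallel transport depend smoothly on initial data and parameters. In normal
coordinates on a ball of radius less than the injectivity radius, lines through
the origin are geodesics, and the distance to the origin is the Euclidean norm.
At the origin, the metric coefficients equal $\delta_{ij}$ and their first
derivatives vanish.

\begin{lemma}
\label{lem:chart}
Let $\xi_0\in E$. There is $\rho>0$ such that, for all $\xi=(x,v)$ near
$\xi_0$, the set
\[
  \big\{(y,w)\in E:\ d_M(x,y)<\rho,\ d_{F_y}(P_{y,x}v,w)<\rho\big\}
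\]
has a bijective parametrization $(y,w)=\Psi_\xi(a,b)$ by $a\in\mathbb R^d$,
$b\in\mathbb R^n$ with $|a|,|b|<\rho$, in which $d\mu=J_\xi(a,b)\,da\,db$. Both
$\Psi$ and $J$ are smooth in $(\xi,a,b)$, and:
\begin{enumerate}[(i)]
\item $d_M(x,y)=|a|$ and $d_{F_y}(P_{y,x}v,w)=|b|$; in particular
$\Psi_\xi(0,0)=\xi$;
\item $J_\xi(a,b)=1+O(|a|^2+|b|^2)$;
\item for $u\in C^\infty(E)$, the Euclidean Laplacians of $u\circ\Psi_\xi$ in
$a$ and in $b$, evaluated at $(0,0)$, are $\Delta^Hu(\xi)$ and
$\Delta^Vu(\xi)$ respectively.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a smooth orthonormal frame $X_1,\dots,X_d$ on $M$ near the base point of
$\xi_0$, and smooth vector fields $Y_1,\dots,Y_n$ on $E$ near $\xi_0$ that are
tangent to the fibres and orthonormal. Define $\Psi_\xi(a,b)=(y,w)$ by
\[
  y=\exp_x\Big(\sum_ia_iX_i(x)\Big),\qquad \bar v=P_{y,x}v,\qquad
  w=\exp^{F_y}_{\bar v}\Big(\sum_jb_jY_j(y,\bar v)\Big).
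\]
Take $\rho$ below the injectivity radii of $M$ and of the fibres, and so small
that $(y,\bar v)$ stays in the domain of the $Y_j$. Then $\Psi$ is smooth, $a$
is a normal coordinate system on $M$ at $x$, and for each fixed $a$ the
variable $b$ is a normal coordinate system on $F_y$ at $\bar v$. This gives
bijectivity and~(i).

Changing variables in the fibre and then on the base gives $J=J^MJ^F$, where
$J^M$ and $J^F$ are the volume densities of these two coordinate systems. They
are the square roots of the Gram determinants of $(\partial_{a_i}y)_i$ and
$(\partial_{b_j}w)_j$, hence smooth in $(\xi,a,b)$. As the coordinates are
normal, $J^M=1+O(|a|^2)$ and $J^F=1+O(|b|^2)$, locally uniformly in the other
variables. This gives~(ii).

The vertical half of (iii) holds because, when $a=0$, the variable $b$ is a
normal coordinate system on $F_x$ at $v$. For the horizontal half, use the
chart $a$ in~\eqref{eq:horizontal}. At $x$ the functions $|g|^{1/2}g^{ij}$
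equal $\delta_{ij}$ and have zero first derivatives, so
$\Delta^Hu(\xi)=\sum_iL_i^2u(\xi)$. The restriction of $\Psi_\xi$ to the
$a_i$-axis is the parallel transport of $v$ along the $i$-th coordinate axis,
that is, the integral curve of $L_i$ through $\xi$. Hence
$L_i^2u(\xi)=\partial_{a_i}^2(u\circ\Psi_\xi)(0,0)$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:main} and Proposition~\ref{prop:more}}
\label{app:proof}

\begin{proof}[Proof of Theorem~{\rm\ref{thm:main}}]
It suffices to prove~\eqref{eq:main} uniformly near each point $\xi_0\in E$.
Take $\Psi$ and $J$ from Lemma~\ref{lem:chart}, and let
\[
  d\nu=m_0^{-1}K(|a|^2,|b|^2)\,da\,db .
\]
This probability measure is supported in $\{|a|,|b|\le1\}$ and is invariant
under orthogonal transformations of $a$ and of $b$ separately.

\medskip
\noindent\emph{Step 1: The normalized operator is even.}
Call a function $u(s,t,\xi)$ \emph{even} if it is smooth near
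$(0,0,\xi_0)\in\mathbb R^2\times E$ and unchanged by each of $s\mapsto-s$ and
$t\mapsto-t$. Smooth functions of $\xi$ alone are even. For even $u$, define
\[
  Au(s,t,\xi)=\int u\big(s,t,\Psi_\xi(sa,tb)\big)\,J_\xi(sa,tb)\,d\nu(a,b).
\]
Since $\nu$ has compact support, $Au$ is defined near $(0,0,\xi_0)$ and is
smooth by differentiation under the integral. The substitutions $a\mapsto-a$
and $b\mapsto-b$ show that $Au$ is even. Moreover $Au=u$ at $s=t=0$. As $p>0$,
it follows that
\[
  \omega=p\,(Ap)^{-\alpha}\qquad\text{and}\qquad G=\frac{A(f\omega)}{A\omega}
\]
are well defined and even, and that $\omega=A\omega=q$ at $s=t=0$.

For small $s=\sqrt\epsilon$, $t=\sqrt\delta$ and $\xi$ near $\xi_0$, the
substitution $\eta=\Psi_\xi(sa,tb)$ and Lemma~\ref{lem:chart}(i) give the exact
identity
\[
  \int_EK_{\epsilon,\delta}(\xi,\eta)\,u(s,t,\eta)\,d\mu(\eta)
  =m_0s^dt^n\,Au(s,t,\xi),
\]
in which only points $\eta$ near $\xi_0$ contribute. In particular
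$p_{\epsilon,\delta}=m_0s^dt^nAp$ near $\xi_0$. The factor
$p_{\epsilon,\delta}(\xi)^{-\alpha}$ and all powers of $m_0s^dt^n$ cancel in
the quotient~\eqref{eq:H}, leaving
\begin{equation}
\label{eq:HG}
  H^\alpha_{\epsilon,\delta}f(\xi)=G(\sqrt\epsilon,\sqrt\delta,\xi).
\end{equation}

\medskip
\noindent\emph{Step 2: The expansion holds up to a cubic error.}
Fix $\xi$ near $\xi_0$, and write $r=\sqrt{s^2+t^2}$ and
$\eta=\Psi_\xi(sa,tb)$. An even function has no linear terms in $(s,t)$, so
$\omega=q+O(r^2)$ and $A\omega=q+O(r^2)$ uniformly near $\xi_0$. Together with
Lemma~\ref{lem:chart}(ii) and the smoothness of $f\circ\Psi_\xi$, this gives
\[
  \omega(s,t,\eta)\,J_\xi(sa,tb)=q(\eta)+O(r^2),\qquad f(\eta)-f(\xi)=O(r),
\]
uniformly on the support of $\nu$. Put $h=(f-f(\xi))\,q\in C^\infty(E)$. At the
point $(s,t,\xi)$,
\begin{align*}
  (G-f)\,A\omega
  &=\int\big(f(\eta)-f(\xi)\big)\,\omega(s,t,\eta)\,J_\xi(sa,tb)\,d\nu\\
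  &=\int h\big(\Psi_\xi(sa,tb)\big)\,d\nu+O(r^3)\\
  &=s^2\frac{m_{21}}{2m_0}\Delta^Hh(\xi)
   +t^2\frac{m_{22}}{2m_0}\Delta^Vh(\xi)+O(r^3).
\end{align*}
The last line is Taylor's formula for $h\circ\Psi_\xi$ combined with
Lemma~\ref{lem:chart}(iii). Indeed $h(\xi)=0$, the first moments and the mixed
second moments of $\nu$ vanish by symmetry, and
$\int a_i^2\,d\nu=m_{21}/m_0$, $\int b_j^2\,d\nu=m_{22}/m_0$ for all $i,j$.
Dividing by $A\omega=q+O(r^2)$, we find that
\[
  R:=G-f-s^2\frac{m_{21}}{2m_0}\,\frac{\Delta^H(fq)-f\Delta^Hq}{q}
        -t^2\frac{m_{22}}{2m_0}\,\frac{\Delta^V(fq)-f\Delta^Vq}{q}
\]
is $O(r^3)$ at each fixed $\xi$ near $\xi_0$.

\medskip
\noindent\emph{Step 3: Parity improves the error.}
By Step~1 the function $R$ is even, and in particular smooth. At every point
$(0,0,\xi)$, its $(s,t)$-derivatives of order at most two vanish by Step~2, and
those of order three vanish by parity. Its fourth derivatives are bounded near
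$(0,0,\xi_0)$. Taylor's theorem therefore gives
\[
  |R|\le Cr^4\le2C(s^4+t^4)
\]
on a neighborhood of that point. By~\eqref{eq:HG}, this is~\eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Proposition~{\rm\ref{prop:more}}]
For (i), apply Taylor's theorem in $(s,t)$, through degree $2N-1$, to $G$ and
to its $\xi$-derivatives. By parity only the monomials $s^{2j}t^{2k}$ occur,
and the remainder is $O(r^{2N})$ uniformly near $\xi_0$. By~\eqref{eq:HG} the
coefficients are determined by $H^\alpha_{\epsilon,\delta}f$, so they agree on
overlapping neighborhoods and define $c_{jk}\in C^\infty(E)$.

For (ii), compactness of $E$ ensures that parallel transport exists and that
the injectivity radii of the fibres have a positive lower bound. The proof of
Lemma~\ref{lem:chart} then applies word for word; it does not require
$P_{y,x}$ to be linear or isometric. The rest of the argument uses the geometry
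only through that lemma.
\end{proof}

\end{document}
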